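# Reverse Stress Testing with Irrelevant Risk Factors: Characterizing When Plausible Scenarios Produce Plausible Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reverse stress test returns the most likely configuration of $d$ heavy-tailed risk factors at which $K$ institutions all suffer large losses. We ask when this scenario produces the most likely vector of losses or, equivalently, when the test is unaffected by factors to which nobody is exposed. For factors on $\mathbb R^d$ and any fixed $2\le K\le d-1$, this holds for every linear network if and only if the limiting tail density is elliptical. No differentiability, symmetry or convexity is assumed. For nonnegative factors with a smooth positive tail density, it always fails for some network with positive exposures. A single irrelevant factor can make the test return the answers of any other tail model with the same index $s$. If the level sets of the tail density are convex and symmetric, the likelihood lost is at most a factor $\binom{s+d}{d-K}$, and this constant is sharp.

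## 1. Introduction

Every stress test begins with a list of risk factors, and this list is a modelling choice. Two analysts may agree on the joint law of all losses, while one of them carries extra factors that enter no balance sheet. They assign the same probability to every loss event. One would hope that they also agree on the most plausible way for the system to fail.

Let $\xi\in\mathbb R^d$ be the risk factors, and let $A\xi\in\mathbb R^K$ be the losses of $K$ institutions. At stress level $u$, there are two natural likelihood problems:
$$
\mathcal R(u)=\arg\max_{Az\ge u\mathbf 1} f_\xi(z),\qquad 
\mathcal R_A(u)=\arg\max_{y\ge u\mathbf 1} f_{A\xi}(y). \tag{1}
$$
The first gives the most plausible scenario, and the second gives the most plausible losses.

Gupta and Deo (2026) show that, for heavy-tailed factors, such problems are governed by the limiting tail density. Their generator, SSGEN, recovers the limiting solutions without assuming ellipticity. Their theory applies to $\xi$ and to $A\xi$ alike. Working with $A\xi$ is statistically attractive, since the angular law to be learned has dimension $K-1$ instead of $d-1$, and the stressed law of the losses is unchanged. This raises two questions.

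**(Q1) Consistency:** For which tail laws does the most plausible scenario always produce the most plausible losses?

**(Q2) Size of the discrepancy:** How far apart can the two answers be?

We make the following contributions.

**i) A characterization of consistent tail laws:** We answer (Q1) for factors on $\mathbb R^d$. Fix any $K$ with $2\le K\le d-1$. The two limiting problems have a common answer for every exposure matrix if and only if the limiting tail density is elliptical (Theorem 1). For every other tail, they differ by an amount of order $u$ on an open set of networks, both under the true law and under SSGEN (Corollary 1).

**ii) An impossibility result for reinsurance networks:** When factors and exposures are nonnegative, no smooth positive tail density is consistent for all networks (Theorem 2).

**iii) Sharp bounds on the discrepancy:** We answer (Q2) in two settings. In general, the law of the losses places no restriction on the tail model whose answers the test returns (Proposition 1). For convex symmetric level sets, we find the exact worst-case loss of likelihood (Proposition 2).

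### 1.1 Literature Review and Positioning

Three lines of work are relevant.

**i) Scenario selection.** Breuer (2008) observed that irrelevant factors inflate the maximum loss over a region of fixed probability. He showed that fixing the Mahalanobis radius removes this effect; see also Breuer et al. (2009). For an elliptical tail, the Mahalanobis and likelihood orderings agree, so the easy direction of Theorem 1 is essentially theirs. The likelihood formulation in (1) follows Glasserman et al. (2015). It has been applied to non-elliptical models by Zhou and Nolde (2024) and Gupta and Deo (2026). Deo (2026) treats light tails, where the stressed law concentrates on the most likely scenarios. We know of no earlier result showing that ellipticity is necessary.

**ii) Characterizations of elliptical laws.** Hardin (1982) and Eaton (1986) derive spherical or elliptical symmetry from linearity of conditional means. Our hypothesis contains no linearity or moment condition, and it applies to every tail index $s>0$.

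**iii) Convex and integral geometry.** Theorem 1 characterizes ellipsoids among star bodies through a Radon transform. Ilmavirta and Paternain (2019) and Boman (2019) prove results of this type under different hypotheses. Our proof uses the compatibility relation underlying the equation of John (1938), and ends with the projection theorem of Kakutani (1939) and James (1947). The proof of Theorem 2 involves maximal parallel sections, studied for convex bodies by Makai et al. (2000), and the differentiation rule for multivariate splines (Dahmen, 1980). The estimate in Proposition 2 follows the method of Rogers and Shephard (1958).

All results hold under Assumption 1 below. Table 1 lists their further conditions.

*Table 1. Conditions for the main results.*

| Result | Support | Further conditions |
|---|---|---|
| Theorem 1, Corollary 1, Proposition 1 | $\mathbb R^d$ | None |
| Theorem 2 | $\mathbb R^d_+$ | Smooth tail density |
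| Proposition 2 | $\mathbb R^d$ | Convex symmetric level sets |

**Paper Outline.** Section 2 defines consistency. Section 3 answers (Q1), and Section 4 answers (Q2). The appendices contain the proofs.

**Notation.** Inequalities between vectors are componentwise, $\mathbf 1=(1,\dots,1)$, and $e_i$ are the coordinate vectors. Integrals over affine subspaces and spheres are taken with respect to surface measure. For a compact set $S$, we write $h_S(a)=\max_{z\in S}a\cdot z$, and $S[a]$ for the set of maximizers.

## 2. Problem Setup and Modeling Assumptions

Let $\xi$ have density $f_\xi$ supported on $\mathcal E$, where $\mathcal E$ is $\mathbb R^d$ or $\mathbb R^d_+$. We adopt the tail condition of Gupta and Deo (2026).

**Assumption 1 (Regularly varying density).** *The density $f_\xi$ is continuous on $\mathcal E$ outside some ball. For some $s>0$, we have $t^{s+d}f_\xi(tz)\to\varphi(z)\in(0,\infty)$ as $t\to\infty$, locally uniformly on $\mathcal E\setminus\{0\}$.*

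The *tail density* $\varphi$ is then continuous and homogeneous of degree $-(s+d)$. Conversely, every positive function with these two properties is a tail density. We set $\varphi=0$ outside $\mathcal E$. We call $\varphi$ *elliptical* if $\varphi(z)=(z^\intercal\Sigma^{-1}z)^{-(s+d)/2}$ on $\mathbb R^d\setminus\{0\}$ for a positive definite $\Sigma$.

A *network* is a $K\times d$ matrix $A$ of rank $K$. Throughout,
$$m=d-K,\qquad q=s+K .$$
The tail density of the losses is
$$
\varphi_A(y)=\det(AA^\intercal)^{-1/2}\int_{Az=y}\varphi(z)\,dz ,
$$
which is homogeneous of degree $-q$.

### 2.1 Two reverse stress tests

The limiting forms of the problems in (1) are
$$
\mathcal Y(A)=\arg\max_{Az\ge\mathbf 1}\varphi(z),\qquad \mathcal L(A)=\arg\max_{y\ge\mathbf 1}\varphi_A(y).
$$
Fixed capital buffers vanish on this scale, so they do not change either problem.

**Definition 1 (Consistent network).** *A network $A$ is consistent if $A\mathcal Y(A)\cap\mathcal L(A)\neq\varnothing$.*

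The definition asks only that *some* most plausible scenario produce *some* most plausible loss vector. To interpret it, complete $A\xi$ to a linear coordinate system. The other $m$ coordinates enter no loss, and consistency says that deleting them leaves an answer of the test intact. This is automatic for $K=1$ and for $K=d$, so we assume from now on that $2\le K\le d-1$.

**Example 1 (Two regimes).** Let $d=3$ and $A\xi=(\xi_1,\xi_2)$. Let $\xi$ be an equal mixture of two centered $t_s$ laws with scatter matrices $\operatorname{diag}(S_1,\sigma^2)$ and $\operatorname{diag}(S_2,1)$, where
$$
S_1=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad S_2=\begin{pmatrix}5&2\\2&1\end{pmatrix}.
$$
The law of the losses does not depend on $\sigma$. Every most plausible scenario has $z_3=0$, and
$$
\varphi(y,0)\propto \sigma^{-1}\big(y_1^2+(y_2-2y_1)^2\big)^{-(s+3)/2}+\big(y_2^2+(y_1-2y_2)^2\big)^{-(s+3)/2}.
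$$
Hence $\mathcal Y(A)$ tends to $(1,2,0)$ as $\sigma\to0$, and to $(2,1,0)$ as $\sigma\to\infty$. The scale of a factor that neither institution holds decides which institution is reported as the harder hit.

## 3. Consistent Reverse Stress Testing

Set $N=\varphi^{-1/(s+d)}$, with $N(0)=0$, and define
$$
B=\{N\le1\},\qquad N_A(y)=\min_{Az=y}N(z).
$$
The set $B$ is compact and star-shaped, and $A\mathcal Y(A)=\arg\min_{y\ge\mathbf 1}N_A(y)$. Thus one test ranks a loss vector $y$ by the maximum of $\varphi$ over the fibre $\{Az=y\}$. The other ranks it by the integral of $\varphi$ over that fibre.

### 3.1 Ellipticity as a consistency criterion

**Theorem 1 (Characterization of consistency).** *Suppose Assumption 1 holds with $\mathcal E=\mathbb R^d$, and fix $2\le K\le d-1$. The following are equivalent.*

*(i) Every network of $K$ institutions is consistent.*

*(ii) For every such network there is a constant $c(A)>0$ with $\varphi_A=c(A)N_A^{-q}$.*

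*(iii) The tail density $\varphi$ is elliptical.*

The main implication is (ii)$\Rightarrow$(iii). It is proved by tilting a fibre and comparing the response of the integral with that of the maximum. The difficulty is that $\varphi$ is only continuous, so $B$ may be rough and nonconvex. We first use special tilts along which both quantities have one-sided derivatives. They give an identity between the mode and the mean of each fibre, which forces every projection $AB$ to be convex. This supplies enough regularity for general tilts. Those show that the fibres touching $B$ do so along an affine subspace, and ellipticity follows.

The inconsistency is also present at finite stress levels. The population SSGEN splice at radius $t$ keeps a law inside that radius. Outside it, the splice pairs the angular law of the exceedances with an independent Pareto radius.

**Corollary 1.** *In the setting of Theorem 1, suppose $\varphi$ is not elliptical. Then the inconsistent networks form a nonempty open set, and each of them satisfies*
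$$
\liminf_{u\to\infty}u^{-1}\operatorname{dist}\big(A\mathcal R(u),\mathcal R_A(u)\big)>0 .
$$
*The same holds when the laws of $\xi$ and $A\xi$ are replaced by their population SSGEN splices at radius $u^\theta$, $\theta\in(0,1)$.*

A generator fitted to the factors and one fitted to the losses can therefore both be asymptotically exact, and still report different most plausible losses.

### 3.2 Networks with positive exposures

Theorem 1 allows short positions. In a reinsurance network, factors and exposures are nonnegative, so consistency is required of far fewer matrices. It nevertheless fails.

**Theorem 2.** *Suppose Assumption 1 holds with $\mathcal E=\mathbb R^d_+$, and that $\varphi$ is $C^\infty$ up to the boundary on $\mathbb R^d_+\setminus\{0\}$. For every $2\le K\le d-1$, there is an inconsistent network with strictly positive entries.*

The proof uses the positivity of $\varphi$ on the boundary of the orthant, which is part of Assumption 1. We do not know whether smoothness can be dropped.

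## 4. Size of the Discrepancy

Without shape restrictions, the two tests are unrelated.

**Proposition 1 (One irrelevant factor suffices).** *Let $\psi_1,\psi_2$ be any two tail densities of index $s$ on $\mathbb R^K$. There is a tail density $\varphi$ of index $s$ on $\mathbb R^{K+1}$ such that*
$$
\int_{\mathbb R}\varphi(y,t)\,dt=\psi_1(y),\qquad \max_t\varphi(y,t)\propto\psi_2(y)^{(q+1)/q}.
$$

For all losses that depend only on $y$, linear or not, this model has the stress probabilities of $\psi_1$ and the reverse-stress solutions of $\psi_2$. Convex symmetric level sets limit the effect.

**Proposition 2 (Sharp likelihood bound).** *Let $\mathcal E=\mathbb R^d$, and suppose $B$ is convex and $B=-B$. For every network $A$ and every $z\in\mathcal Y(A)$,*
$$
\frac{\max_{y\ge\mathbf 1}\varphi_A(y)}{\varphi_A(Az)}\le\binom{s+d}{d-K}=\prod_{i=1}^{m}\frac{q+i}{i}.
$$
*The constant is best possible for all $s$, $d$ and $K$.*

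With two institutions and $s=2.5$, the constant is $5.5$ for $d=3$ and about $810$ for $d=10$.

## Appendix A. Proofs of Main Results

### A.1 Proofs from Section 3

Write $C=\operatorname{conv}B$ and $h=h_B=h_C$. For an invertible $K\times K$ matrix $T$,
$$
N_{TA}(Ty)=N_A(y),\qquad \varphi_{TA}(Ty)=\varphi_A(y)/|\det T|. \tag{2}
$$
When $\mathcal E=\mathbb R^d$, also define
$$
M_A(y)=\det(AA^\intercal)^{-1/2}\int_{Az=y}z\,\varphi(z)\,dz ,
$$
so that $M_A/\varphi_A$ is the mean of the fibre. The integral converges because $s+d-1>m$. In this case $N_A(y)$ is jointly continuous in $(A,y)$. By dominated convergence, so are $\varphi_A(y)$ and $M_A(y)$ for $y\ne0$.

We need three lemmas, which are proved in Appendix B.

**Lemma 1.** *Let $n_1,n_2$ be continuous on $\mathbb R^K$, positively homogeneous of degree one, and positive away from $0$. Suppose that, for every basis $b_1,\dots,b_K$, they have a common minimizer on $\{y:b_j\cdot y\ge1\text{ for all }j\}$. Then $n_2/n_1$ is constant.*

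**Lemma 2 (Mode–mean identity).** *Suppose (ii) of Theorem 1 holds. Then $c$ is locally Lipschitz. If $c$ is differentiable at $A$, define the $d\times K$ matrix $R_A$ by $(R_A)_{ji}=-\partial\log c/\partial A_{ij}$. For every $y\neq0$, the function $N$ then has a unique minimizer on $\{Az=y\}$, namely*
$$
z(A,y)=\frac{q-1}{q}\,\frac{M_A(y)}{\varphi_A(y)}+\frac1q\,R_Ay. \tag{3}
$$

**Lemma 3.** *Suppose (ii) of Theorem 1 holds. Then $AB=AC$ for every network $A$.*

We also use the following classical result.

**Projection theorem (Kakutani, 1939; James, 1947).** *Let $2\le K\le d-1$. If every $K$-dimensional subspace of a $d$-dimensional real normed space is the range of a linear projection of norm one, then the norm is Euclidean.*

The theorem is often stated for hyperplanes. To obtain this form, apply it in each $(K+1)$-dimensional subspace and use the parallelogram law.

**Proof of Theorem 1.** Suppose (iii) holds. After linear changes of variables, $\Sigma=I$ and $A$ is a coordinate projection. Then $N_A(y)=\|y\|$ and $\varphi_A(y)\propto\|y\|^{-q}$, which gives (ii). Clearly (ii) implies (i). If (i) holds, apply it to all networks $TA$. By (2), Lemma 1 applies to $N_A$ and $\varphi_A^{-1/q}$, and gives (ii).

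It remains to deduce (iii) from (ii).

**Step 1: The modes lie on an affine subspace.** By Lemma 3,
$$N_A(y)=\max_{\|b\|=1}\frac{b\cdot y}{h(A^\intercal b)},$$
which is locally Lipschitz in $(A,y)$. By Lemma 2, so is $F(A,y):=\varphi_A(y)=c(A)N_A(y)^{-q}$ for $y\neq0$. By the theorems of Rademacher and Fubini, almost every $A$ has two properties: $c$ is differentiable at $A$, and $(A,y)\mapsto N_A(y)$ is differentiable at $(A,y)$ for almost every $y$. Fix such an $A$, and write $R=R_A$, $M=M_A$ and $z=z(A,y)$.

We have $N_{A'}(A'z)\le N(z)$ for every network $A'$, with equality at $A'=A$. Hence $\partial_{A_{ij}}N_A(y)+z_j\,\partial_{y_i}N_A(y)=0$ for almost every $y$, and so
$$
-\partial_{A_{ij}}F=R_{ji}F+z_j\,\partial_{y_i}F. \tag{4}
$$

For $\psi\in C_c^\infty(\mathbb R^K\setminus\{0\})$, we have $\int\psi(y)F(A,y)\,dy=\int\psi(Az)\varphi(z)\,dz$. With $A_t=A+te_ie_j^\intercal$, the fundamental theorem of calculus and Fubini's theorem give
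$$
\int\psi(y)\,[F(A_t,y)-F(A,y)]\,dy=\int_0^t\!\!\int\partial_i\psi(y)\,(M_{A_r}(y))_j\,dy\,dr .
$$
Divide by $t$ and let $t\to0$. This shows that $\partial_{y_i}M_j=-\partial_{A_{ij}}F$ in the sense of distributions on $\mathbb R^K\setminus\{0\}$. In particular, $M$ is locally Lipschitz there.

Put $G=M-F\,Ry$. By (3), $z-Ry=\frac{q-1}{q}\,G/F$. Together with (4), this yields
$$
\partial_{y_i}G=(z-Ry)\,\partial_{y_i}F=\frac{q-1}{q}\,\frac GF\,\partial_{y_i}F\qquad\text{a.e.}
$$
Thus $F^{-(q-1)/q}G$ is constant on $\mathbb R^K\setminus\{0\}$, which is connected because $K\ge2$. Since $F^{-1/q}$ is proportional to $N_A$, there is $v\in\mathbb R^d$ such that
$$
z(A,y)=Ry+N_A(y)\,v\qquad\text{for all }y\neq0. \tag{5}
$$

**Step 2: $C-C$ is an ellipsoid.** Apply $A$ to (5) at $y$ and at $-y$, and add. This gives $Av=0$, and then $AR=I$. For $y\in\partial(AC)$ we have $N_A(y)=1$, so $Ry+v\in B$. By convexity, the projection $P=RA$ satisfies
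$$
PC+v\subseteq C,\qquad v\in\ker P=E^\perp, \tag{6}
$$
where $E$ is the row space of $A$.

Let $D=C-C$. By (6), $PD\subseteq D$ and $v\in C$, so the pairs $(P,v)$ are uniformly bounded. Taking limits, we obtain a pair satisfying (6) for every $K$-dimensional subspace $E$. The map $P^\intercal$ is a projection onto $E$, and $h_D(P^\intercal a)\le h_D(a)$ for all $a$. By the projection theorem, the norm $h_D$ is Euclidean.

Properties (ii) and (iii) are invariant under linear changes of $z$. We may therefore assume that $D$ is the Euclidean ball of radius $2$. Each $P$ is then the orthogonal projection onto $E$.

**Step 3: $B$ is a ball.** For $a\neq0$, the set $D[a]=C[a]-C[-a]$ is a point. Hence $C[a]$ is a single point $x(a)=\nabla h(a)$, which belongs to $B$ and depends continuously on $a$. It follows that $\partial C\subseteq B$, and so $B=C$.

If $a\in E$, then $Px(a)+v$ lies in $C$ and has the same inner product with $a$ as $x(a)$. Hence $x(a)=Px(a)+v$. Consequently $x(a)-x(a')\in E$ whenever $a,a'\in E$. Since $K\le d-1$, intersecting over all such $E$ gives
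$$x(a)-x(a')\in\operatorname{span}(a,a').$$
So the lines $\ell_a=x(a)+\mathbb Ra$ and $\ell_{a'}$ meet whenever $a$ and $a'$ are linearly independent.

Let $o$ be the common point of $\ell_{e_1}$ and $\ell_{e_2}$. If $a\notin\operatorname{span}(e_1,e_2)$, then $\ell_a$ meets both lines but meets their plane only once, so $o\in\ell_a$. By continuity, $o\in\ell_a$ for all $a\ne0$. Thus $\nabla h_{B-o}(a)$ is parallel to $a$, and $h_{B-o}$ is constant on the unit sphere. So $B$ is the unit ball with center $o$.

**Step 4: The center is the origin.** Otherwise, rotate so that $o=\varepsilon e_1$ with $0<\varepsilon<1$. Let $A$ be the projection onto the first $K$ coordinates, and let $y_\pm=(\varepsilon\pm1)e_1$. Then $N_A(y_\pm)=1$. For $r>1$ and $x\in\mathbb R^m$,
$$
N(y_\pm,x)\le r\iff\|x\|^2\le r^2-\big(1\mp(r-1)\varepsilon\big)^2 .
$$
For every $r>1$, this ball is strictly larger for $y_+$ than for $y_-$. Hence $\varphi_A(y_+)>\varphi_A(y_-)$, contradicting (ii). $\square$

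**Proof of Corollary 1.** Let consistent networks $A_n$ converge to a network $A$. Common minimizers of $N_{A_n}$ and $\varphi_{A_n}^{-1/q}$ on $\{y\ge\mathbf 1\}$ are bounded, by homogeneity and joint continuity. Any accumulation point is a common minimizer for $A$. So the inconsistent networks form an open set, which is nonempty by Theorem 1.

Assumption 1 says that $f_\xi/\varphi\to1$ at infinity. Integrating over fibres gives $f_{A\xi}/\varphi_A\to1$ at infinity, and dominated convergence shows that $A\xi$ also satisfies Assumption 1. After scaling by $u$, the two objectives in (1) therefore converge in ratio to $\varphi$ and $\varphi_A$, uniformly on the feasible sets. Hence the sets $u^{-1}A\mathcal R(u)$ and $u^{-1}\mathcal R_A(u)$ stay bounded, and accumulate only in $A\mathcal Y(A)$ and $\mathcal L(A)$ respectively. These are disjoint compact sets.

Under Assumption 1, the ratio of the true density to the spliced density tends to one uniformly beyond the splice radius, as that radius grows (Gupta and Deo, 2026, Theorem 1). The feasible sets eventually lie beyond radius $u^\theta$, so the same argument applies to the splices. $\square$

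**Proof of Theorem 2.** Suppose that every strictly positive network is consistent. We first claim that, for an arbitrary network $A$,
$$
a=A^\intercal b>0,\ \ B[a]=\{x\}\quad\Longrightarrow\quad Ax\text{ maximizes }\varphi_A\text{ on }\{y: b\cdot y\ge h(a)\}. \tag{7}
$$
To see this, complete $a$ to a basis $a,a_2,\dots,a_K$ of the row space of $A$. By adding multiples of $a$, arrange that $a_j\ge a$ for all $j$. These rows form a strictly positive network, whose last $K-1$ constraints are redundant on the orthant. Its only most plausible scenario is $x/h(a)$. Consistency, (2) and homogeneity give (7).

By Alexandrov's theorem, the convex function $h$ has a second-order Taylor expansion at some $a_0>0$. Scale $a_0$ so that $h(a_0)=1$, and rescale the coordinates so that $a_0=\mathbf 1$. Then $B[\mathbf 1]=\{z_0\}$, where $N(z_0)=1$ and $z_0$ lies in the simplex $\Delta=\{z\ge0:\mathbf 1\cdot z=1\}$.

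**Case 1: $z_0$ has a zero coordinate,** say the last. For an $m$-dimensional subspace $V\subseteq\mathbf 1^\perp$, put $I(V,x)=\int_V\varphi(x+v)\,dv$. Applying (7) with $\ker A=V$ gives
$$
I(V,z_0)=\max_{x\in\Delta}I(V,x)>0. \tag{8}
$$
Since $m\le d-2$, we can choose $V\subseteq\mathbf 1^\perp\cap e_d^\perp$. Take a nonzero linear form $\lambda$ on $V$. For $\delta>0$, let
$$V_\delta=\{v+\delta\lambda(v)(e_d-e_1):v\in V\}.$$
The points of $z_0+V_\delta$ with $\lambda(v)<0$ lie outside the orthant. On the hyperplane $\{\mathbf 1\cdot z=1\}$, the function $\varphi$ is bounded, compactly supported and upper semicontinuous. Therefore
$$
\limsup_{\delta\downarrow0}I(V_\delta,z_0)\le\int_{V\cap\{\lambda\ge0\}}\varphi(z_0+v)\,dv .
$$

For a lower bound, let $Q=\{v\in V:z_0+v\in\Delta\}$ and $x_\eta=(1-\eta)z_0+\eta\mathbf 1/d$, where $0<\eta<1$. The compact set $x_\eta+(1-\eta)Q$ lies in the relative interior of $\Delta$. By (8) for $V_\delta$,
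$$
\liminf_{\delta\downarrow0}I(V_\delta,z_0)\ge\liminf_{\delta\downarrow0}I(V_\delta,x_\eta)\ge\int_{(1-\eta)Q}\varphi(x_\eta+v)\,dv .
$$
The right side tends to $I(V,z_0)$ as $\eta\downarrow0$. Hence $I(V,z_0)\le\int_{V\cap\{\lambda\ge0\}}\varphi(z_0+v)\,dv$. Adding the same inequality for $-\lambda$ gives $2I(V,z_0)\le I(V,z_0)$, which contradicts (8).

**Case 2: $z_0>0$.** Choose $\beta\perp z_0$ with $\beta_j=0$ for $j<K$ and $\beta_j\ne0$ for $j\ge K$. This is possible because $K\le d-1$. Let $A$ have rows $\mathbf 1,e_1,\dots,e_{K-2},\beta$. We first show that $\varphi_A$ is smooth near $y_0=Az_0$, and then contradict this.

For some $L$ and all small $\zeta$, we have $h(\mathbf 1+\zeta)\le1+\zeta\cdot z_0+L\|\zeta\|^2$. For $z\in\Delta$, take $\zeta=\delta(z-z_0)$ with a small fixed $\delta>0$. Then, for some $\kappa>0$,
$$
N(z)\ge\frac{(\mathbf 1+\zeta)\cdot z}{h(\mathbf 1+\zeta)}\ge1+\kappa\|z-z_0\|^2 .
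$$
By homogeneity, $N^2/2$ therefore has a positive definite Hessian at $z_0$. Its Legendre transform is $h^2/2$, and the supremum defining this transform at $\mathbf 1$ is attained only at $z_0$. By the inverse function theorem, for $a$ near $\mathbf 1$ the set $B[a]$ is the single point $\nabla h(a)$, and $h^2/2$ is smooth with positive definite Hessian.

For $b$ near $e_1$, set
$$g(b)=h(A^\intercal b),\qquad \tilde g(b)=\sup_{y\neq0}\,(b\cdot y)\,\varphi_A(y)^{1/q}.$$
By (7), the supremum is attained at $y=\nabla g(b)$. Hence $\tilde g=g\,\varphi_A(\nabla g)^{1/q}$, and $\nabla\tilde g=(\tilde g/g)\nabla g$ wherever the convex function $\tilde g$ is differentiable. So $\tilde g/g$ is constant near $e_1$, and $\varphi_A(g\nabla g)$ is proportional to $g^{-q}$. The map $g\nabla g=\nabla(g^2/2)$ is a local diffeomorphism taking $e_1$ to $y_0$. Thus $\varphi_A$ is $C^\infty$ near $y_0$.

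Now let $\psi$ be a test function supported near $y_0$, and let $J=\{K,\dots,d\}$. Write $\partial_{Ae_j}$ for the derivative in direction $Ae_j$. Integrating by parts in each $z_j$, $j\in J$, gives
$$
\int\varphi_A\Big(\prod_{j\in J}\partial_{Ae_j}\Big)\psi\,dy
=(-1)^{|J|}\sum_{H\subseteq J}\ \int_{\{z\ge0,\ z_j=0\ \text{for }j\in J\setminus H\}}\psi(Az)\,\Big(\prod_{j\in H}\partial_j\Big)\varphi(z)\,dz .
$$
The vectors $Ae_1,\dots,Ae_{K-1}$ span the hyperplane $\{y_K=0\}$, and no $Ae_j$ with $j\in J$ lies in it. So each term with $H\neq\varnothing$ integrates $\psi$ against an absolutely continuous measure.

The term with $H=\varnothing$ integrates $\psi$ against a positive measure carried by $\{y_K=0\}$. This measure charges every neighborhood of $y_0$, because $\varphi>0$ and $y_0$ is a positive combination of $Ae_1,\dots,Ae_{K-1}$. Thus a distributional derivative of $\varphi_A$ has a nonzero singular part near $y_0$, which contradicts smoothness. $\square$

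### A.2 Proofs from Section 4

**Proof of Proposition 1.** Let $n=\psi_2^{-1/q}$. Choose $\lambda$ so large that
$$w=n\Big(\frac{\lambda\psi_1}{2\psi_2}-\frac1q\Big)$$
is positive away from $0$, and set $n(0)=w(0)=0$. Define
$$
\varphi(y,t)=\lambda^{-1}\big[n(y)+(|t|-w(y))_+\big]^{-(q+1)} .
$$
This function is positive and continuous away from the origin, and homogeneous of degree $-(s+K+1)$. Its maximum over $t$ is $\lambda^{-1}\psi_2^{(q+1)/q}$. Its integral over $t$ is $\lambda^{-1}(2wn^{-q-1}+2n^{-q}/q)=\psi_1$. $\square$

**Proof of Proposition 2.** Let $\omega(y)$ be the $m$-dimensional volume of $B\cap\{Az=y\}$. Since $\varphi(z)=(q+m)\int_0^\infty t^{q+m-1}\mathbb 1\{tz\in B\}\,dt$, we have
$$
\varphi_A(y)\propto\int_0^\infty t^{q-1}\omega(ty)\,dt. \tag{9}
$$
By Brunn's concavity theorem, $\omega^{1/m}$ is concave on $AB$, and it is even. If $N_A(y)=1$, it follows that
$$(1-t)^m\omega(0)\le\omega(ty)\le\omega(0)\qquad\text{for }0\le t\le1,$$
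while $\omega(ty)=0$ for $t>1$. The ratio of any two values of $\varphi_AN_A^q$ is therefore at most
$$
\frac{\int_0^1t^{q-1}\,dt}{\int_0^1t^{q-1}(1-t)^m\,dt}=\binom{q+m}{m}.
$$
The bound follows because $Az$ minimizes $N_A$ on $\{y\ge\mathbf 1\}$.

For sharpness, write $z=(y,x)\in\mathbb R^K\times\mathbb R^m$ and $\pi z=y$, and take
$$N(y,x)=\max(|y_1|,\|x\|)+|y_2|+\dots+|y_K|.$$
For the network $\pi$ and $0\le t\le1$, we have $\omega(te_1)=\omega(0)$ and $\omega(te_2)=(1-t)^m\omega(0)$. So (9) gives $\varphi_\pi(e_1)/\varphi_\pi(e_2)=\binom{q+m}{m}$.

Let $0<\varepsilon<1$. Choose an invertible $T$ whose first row is $(1,1+\varepsilon,0,\dots,0)$ and whose other rows have all entries at least $2$. Put $A=T\pi$. Then $\mathcal Y(A)=\{(e_2/(1+\varepsilon),0)\}$, and $Te_1\ge\mathbf 1$. By (2), the ratio in the proposition is at least $(1+\varepsilon)^{-q}\binom{q+m}{m}$. Let $\varepsilon\downarrow0$. $\square$

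## Appendix B. Proofs of Technical Lemmas

**Proof of Lemma 1.** Fix $y_0\ne0$ and a basis $b_2,\dots,b_K$ of $y_0^\perp$. Let
$$\Lambda=\{y:b_j\cdot y\ge0\text{ for }j\ge2\},\qquad U=\{b:b\cdot y_0>0\}.$$
For $b\in U$, apply the hypothesis to the basis $b,kb_2,\dots,kb_K$ and let $k\to\infty$. The feasible sets increase, and their union is dense in $\Lambda\cap\{b\cdot y\ge1\}$. The common minimizers are bounded. Any accumulation point $y_b$ minimizes both $n_1$ and $n_2$ on $\Lambda\cap\{b\cdot y\ge1\}$, and $b\cdot y_b=1$.

Let $g_i$ be the support function of $\Lambda\cap\{n_i\le1\}$. The maximum defining $g_i(b)$ is attained at $y_b/n_i(y_b)$. Hence $\nabla\log g_1(b)=y_b=\nabla\log g_2(b)$ for almost every $b\in U$. Both functions are positive and Lipschitz on $U$, so $g_1/g_2$ is constant there.

To find the constant, note that $(b_2+\dots+b_K)\cdot y\ge0$ on $\Lambda$, with equality exactly on $\mathbb Ry_0$. Therefore
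$$
g_i\big(b-k(b_2+\dots+b_K)\big)\to\frac{b\cdot y_0}{n_i(y_0)}\qquad\text{as }k\to\infty,
$$
and the constant is $n_2(y_0)/n_1(y_0)$.

Changing the signs of $b_2,\dots,b_K$ gives cones $\Lambda$ that cover $\mathbb R^K$, all with this same constant. Taking the maximum over them,
$$
\frac{h_{\{n_1\le1\}}(b)}{h_{\{n_2\le1\}}(b)}=\frac{n_2(y_0)}{n_1(y_0)}\qquad\text{whenever }b\cdot y_0>0 .
$$
So $n_2/n_1$ is constant on every open half-space $\{y:b\cdot y>0\}$. Since $K\ge2$, it is constant. $\square$

**Proof of Lemma 2.** Fix $A$, $y\neq0$ and $w\in\mathbb R^d$. For small $t$, let $A_t=A+t\,yw^\intercal$. On the $(m+1)$-dimensional space $W=A^{-1}(\mathbb Ry)$, define a linear form $\tau$ by $Az=\tau(z)y$, and put $\tau_t(z)=\tau(z)+t\,w\cdot z$. Then
$$\{z:A_tz=y\}=\{z\in W:\tau_t(z)=1\}.$$

The ratio $\kappa=\|\tau_t\|/\det(A_tA_t^\intercal)^{1/2}$ does not depend on $t$. Indeed, after a change of basis making $y=e_1$, only the first row of $A_t$ moves. Its distance from the span of the other rows is $\|\tau_t\|$.

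Parametrize the fibre by $z=\theta/\tau_t(\theta)$, where $\theta$ lies in the unit sphere $S_W$ of $W$ and $\tau_t(\theta)>0$. The surface element is $\|\tau_t\|\,\tau_t(\theta)^{-m-1}d\theta$. By homogeneity,
$$
\varphi_{A_t}(y)=\kappa\int_{S_W}\tau_t(\theta)_+^{\,q-1}\varphi(\theta)\,d\theta,\qquad
M_{A_t}(y)=\kappa\int_{S_W}\tau_t(\theta)_+^{\,q-2}\,\theta\,\varphi(\theta)\,d\theta .
$$
Since $q>2$, it follows that $\frac{d}{dt}\varphi_{A_t}(y)=(q-1)\,w\cdot M_{A_t}(y)$.

Next, $1/N_{A_t}(y)=\max_{B\cap W}\tau_t$ is a positive convex function of $t$. Let $Z$ be the set of minimizers of $N$ on $\{Az=y\}$. The maximizers at $t=0$ form the set $Z/N_A(y)$. Hence the right derivative of $-\log N_{A_t}(y)$ at $0$ is $\max_{z\in Z}w\cdot z$.

By (ii), $\log c(A_t)=\log\varphi_{A_t}(y)+q\log N_{A_t}(y)$. This function is locally Lipschitz in $t$, and its right derivative at $0$ is
$$
(q-1)\,\frac{w\cdot M_A(y)}{\varphi_A(y)}-q\max_{z\in Z}w\cdot z. \tag{10}
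$$
For fixed $y$ and $w$, the quantity (10) is locally bounded in $A$. Taking $y=e_i$ and $w=e_j$ shows that $\log c$ is Lipschitz in each entry, locally uniformly. So $c$ is locally Lipschitz.

If $c$ is differentiable at $A$, then (10) equals $-w\cdot R_Ay$ for every $w$. The support function of $Z$ is then linear, and $Z$ is the single point (3). $\square$

**Proof of Lemma 3.** Call a network *good* if $c$ is differentiable there. By Lemma 2 and Rademacher's theorem, good networks are dense.

**Step 1.** Let good networks $A_n$ converge to a network $A'$. Let $x_n\in B[a_n]$ and $x_n'\in B[a_n']$, where $a_n,a_n'$ are nonzero vectors in the row space of $A_n$. Suppose that $x_n\to x$, $x_n'\to x'$ and $A'x=A'x'$. We claim that $x=x'$.

No point $z$ in the fibre of $x_n$ has $N(z)<1$, since otherwise $z/N(z)\in B$ would have a larger inner product with $a_n$. Hence $x_n=z(A_n,A_nx_n)$ and $N_{A_n}(A_nx_n)=1$, and likewise for $x_n'$. In particular, $A'x\ne0$. The matrices $R_{A_n}$ are bounded, and $M_A/\varphi_A$ is jointly continuous. So (3) gives $x_n-x_n'\to0$.

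**Step 2.** We show that $B[a][b]$ is a single point whenever $a$ and $b$ are linearly independent. We use two elementary facts about a compact set $S$. First, $S[a]$ is upper semicontinuous in $a$. Second, as $\varepsilon\downarrow0$, points of $S[a+\varepsilon b]$ accumulate only in $S[a][b]$.

Suppose $B[a][b]$ is not a point. Let $x,x'$ be two of its points at maximal distance, and put $w=x-x'$. Then $w$ is orthogonal to $a$ and $b$, and
$$B[a][b][w]=\{x\},\qquad B[a][b][-w]=\{x'\}.$$
Since $2\le K\le d-1$, there is a network $A'$ with first two rows $a,b$ and with $A'w=0$. Put
$$
a_+=a+\varepsilon(b+\rho w),\qquad a_-=a+2\varepsilon(b-\rho w).
$$
Take first $\rho>0$ and then $\varepsilon>0$ small. By the second fact, used twice, $B[a_+]$ and $B[a_-]$ lie as close as we like to $x$ and $x'$ respectively.

Replace the first two rows of $A'$ by $a_+$ and $(a_--a_+)/\varepsilon=b-3\rho w$. The resulting network is close to $A'$, and its row space contains $a_+$ and $a_-$. An arbitrarily small further perturbation makes it good. The perturbed row space contains vectors arbitrarily close to $a_+$ and $a_-$, whose maximizers stay close to $x$ and $x'$ by the first fact. This produces sequences as in Step 1, so $x=x'$, a contradiction.

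**Step 3.** Let $A$ be any network and let $y\in\partial(AC)$. Then $y=Ax$ with $x\in C[a]$, for some nonzero $a$ in the row space of $A$. Since $\{0\}\ne\ker A\subseteq a^\perp$, we can move $x$ along $\ker A$ until it reaches the boundary of $C[a]$ relative to the hyperplane $x+a^\perp$. Then $x\in C[a][b]$ for some nonzero $b\perp a$.

Now $C[a][b]=\operatorname{conv}(B[a][b])$, which by Step 2 is a single point of $B$. Hence $\partial(AC)\subseteq AB$. Since $AB$ is star-shaped, $AB=AC$. $\square$
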